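# How Much Power Can a Fixed-Gap Hiemstra-Jones Test Have? Detection Boundaries for Gaussian Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Hui, Lv, Wong and Zhu (2017) revise the Hiemstra-Jones (HJ) test by comparing observations at a fixed time gap, and they advise trying several gaps and radii. We ask how much power any test built from such comparisons can have. Consider their Gaussian design, with correlation $\rho$, sample size $n$ and radii up to a fixed $e$. With a fixed set of gaps, no test detects $\rho=o(n^{-1/4})$, although the full data allow the rate $n^{-1/2}$. Their statistic attains $n^{-1/4}$. When gaps up to $\lambda\log n$ are allowed, we bound the optimal exponent on both sides, and both bounds tend to $(1+\min\{\lambda,1\})/4$ as $e\to0$. If the gaps may depend on $n$, a bounded number of them gives the rate $n^{-1/2}$. One gap is never enough, and for $e\le1$ the least sufficient number is of order $1/e$. The upper bounds come from a new test. It has finite-sample level whenever the target series is i.i.d. and is not Granger caused by the other series, under arbitrary feedback.

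**Keywords:** Detection boundary, Hiemstra-Jones test, Nonlinear Granger causality, Percolation.

## 1 Introduction

In the sense of Granger (1969), $\{Y_t\}$ causes $\{X_t\}$ when the past of $Y$ carries information about $X_t$ that the past of $X$ lacks. Hiemstra and Jones (1994) test for this by recording which pairs of observations lie within a radius $e$ of each other.

Diks and Panchenko (2005, 2006) show that the HJ test can over-reject, and they replace the relation being tested. Diks and Fang (2020) give a consistent test based on transfer entropy. Bai et al. (2017a) keep the HJ relation but estimate it separately for each gap $l$ between the two times compared, and Bai et al. (2017b) extend this to vector series. The last two papers derive the null distribution and study power by simulation. Other tests work with the values of the series, e.g., Nishiyama et al. (2011) and Shi and Shah (2026).

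A fixed-gap statistic resembles an incomplete $U$-statistic (Blom, 1976). For kernel tests of that kind, Schrab et al. (2022) prove nonparametric separation rates that improve polynomially with the number of pairs used and become optimal at order $n^2$ pairs. Auddy et al. (2024) find an $n^{-1/4}$ detection boundary for Chatterjee's correlation. These results concern particular statistics. We know of no earlier bound on the information in the fixed-gap comparisons themselves.

In this paper we bound that information for the Gaussian design of Bai et al. (2017a). For a fixed set of gaps, the rate of their test cannot be improved by any use of the same comparisons. The best rate then improves exponentially in the largest gap until it reaches $n^{-1/2}$, and $O(n)$ comparisons are enough to get there.

The reason is that comparisons do not change when a series is reflected. To add up evidence on $\rho$ from distant parts of the sample, a test must carry the meaning of "up" from one part to the other. Whether it can do so is a percolation question.

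The link between sign recovery and percolation is known from synchronization on grids (Abbe et al., 2018), where edges carry conditionally independent observations of relative signs. We also borrow the cluster reflections of Wolff (1989), a form of the forcing relation of Gallai (1967), and a cutset argument of Timár (2013).

Section 2 reviews the revised test. Section 3 gives the lower bound, and Section 4 gives the new test. Section 5 combines them, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Revised Hiemstra-Jones Test

We observe $X_1,\dots,X_n$ and $Y_0,\dots,Y_{n-1}$, and write $U_t=X_t$ and $V_t=Y_{t-1}$. Let $I(x,y,e)=1\{\|x-y\|\le e\}$, with the maximum norm. The letter $e$ always denotes a radius, and $Z$ is a standard normal variable.

Fix a gap $l$, a lead length $m$ and lag lengths $L_x,L_y$. Let $C_4$ be the probability that the lag vectors of $X$ at times $t$ and $t+l$ are within $e$. Let $C_3$ also require this of the lead vectors of $X$. Define $C_2$ and $C_1$ from $C_4$ and $C_3$, respectively, by also requiring it of the lag vectors of $Y$. Up to a factor tending to one, the statistic of Bai et al. (2017a) is
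$$T_n=\sqrt n\left(\frac{\hat C_1}{\hat C_2}-\frac{\hat C_3}{\hat C_4}\right),$$
where $\hat C_j$ averages the corresponding indicator over $t$.

**Definition 2.1.** Let $\Lambda$ be a finite nonempty set of positive integers. A *$(\Lambda,e)$-test* is a possibly randomized test that depends on the data only through
$$I(U_s,U_t,e'),\quad I(V_s,V_t,e'),\qquad |s-t|\in\Lambda,\quad 0<e'\le e .$$

This class contains every test that combines the statistics $T_n$ over gaps in $\Lambda$, radii up to $e$, and arbitrary $m,L_x,L_y$. The numerical work of Bai et al. (2017a) corresponds to $\Lambda=\{1,2,3\}$ and $e=1.5$. They simulate two designs, in which $\{\varepsilon_t\}$ and $\{\xi_t\}$ denote independent i.i.d. $N(0,1)$ sequences.

- **Case 1:** $U_t=\varepsilon_t$ and $V_t=\rho U_t+\sqrt{1-\rho^2}\,\xi_t$.
- **Case 2:** $U_t=\sqrt{1+0.4U_{t-1}^2}\,\varepsilon_t$ is stationary and $V_t=\rho U_t+\xi_t$.

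In both cases, $Y$ Granger causes $X$ exactly when $\rho\ne0$. Fix $\alpha\in(0,1/2)$.

**Definition 2.2.** The *detection boundary* $r_n(\Lambda,e)$ is the infimum of those $r\in(0,1]$ for which, in Case 1, some $(\Lambda,e)$-test rejects with probability at most $\alpha$ when $\rho=0$, and with probability at least $1-\alpha$ whenever $r\le|\rho|<1$.

With the full data, the corresponding boundary is of order $n^{-1/2}$. The revised test behaves as follows.

**Proposition 2.1.** *In Case 1, fix $l$ and $e$, let $m=L_x=L_y=1$, and let $\rho=\rho_n\to0$. There is $c>0$ such that*
$$T_n=(c+o(1))\sqrt n\,\rho_n^2+O_P(1).$$
*Hence, with critical values bounded in probability, the power tends to one if $n^{1/4}|\rho_n|\to\infty$.*

## 3 A Lower Bound for All Fixed-Gap Tests

Put $p=P(|Z|\le2e)$ and $M=2+\lfloor 1/\sqrt e\rfloor$. Define $0=u_0<u_1<\dots<u_M=\infty$ by $P(|Z|\le u_j)=j/M$, and set
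$$\kappa_+(e)=-\sum_{j=1}^M\log P\big(|Z|\notin[u_{j-1},u_j+e]\big),\qquad \kappa_-(e)=P(|Z|>e/2).$$
Both constants are positive and finite. Each excluded interval has probability between $1/M$ and $1/M+e$. Therefore
$$\kappa_+(e)=1+O(\sqrt e),\qquad \kappa_-(e)=1-O(e)\qquad(e\to0).\tag{1}$$

For a set $\Lambda$ with $d$ elements, the largest of which is $L$, let $\chi=\min\{\chi_1,\chi_2\}$, where
$$\chi_1=\frac{d}{1-(2d-1)p},\qquad \chi_2=ML\exp\{\kappa_+(e)L\}.$$
We set $\chi_1=\infty$ if $(2d-1)p\ge1$.

**Theorem 3.1.** *Let $\phi$ be any $(\Lambda,e)$-test.*

*(i) In Case 1, for all $n$ and $|\rho|\le1/2$,*
$$|E_\rho\phi-E_0\phi|\le\min\big\{|\rho|\sqrt n,\ 2\rho^2\sqrt{n\chi}\big\}.$$
*Consequently, $r_n(\Lambda,e)\ge(\tfrac12-\alpha)\max\{n^{-1/2},(n\chi)^{-1/4}\}$.*

*(ii) In Case 2, $|E_\rho\phi-E_0\phi|\le C\rho^2\sqrt n$, where $C$ depends only on $L$ and $e$.*

*Both parts remain true if the test is also given the whole series $Y$ and all the values $|X_t|$.*

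Thus, with fixed gaps and $\rho=o(n^{-1/4})$, power is asymptotically equal to size in both designs. By Proposition 2.1, the revised HJ test has the best rate that its comparisons allow in Case 1.

The quantity $\chi_1$ does not depend on the sizes of the gaps, and it is finite when $d=1$. In Case 1, a single gap therefore never beats $n^{-1/4}$, however it grows with $n$.

## 4 A New Test Based on the Same Comparisons

We use one radius, and write $A_{st}=I(U_s,U_t,e)$. The null hypothesis is
$$\mathcal H_0:\quad\text{the }X_t\text{ are identically distributed, and }X_t\text{ is independent of }\mathcal F_{t-1}=\sigma(X_s,Y_s:s<t).$$
This is Granger non-causality for an i.i.d. target. The law of $X_t$ is unknown, and $Y$ may depend on present and past values of $X$ in any way.

**Blocks.** Choose integers $k,b,N\ge2$ and put $h=k+3$. Divide the sample into $R=\lfloor n/(hN)\rfloor$ *epochs*, discarding the remainder. Each epoch consists of $N$ consecutive blocks of length $h$, numbered $0,\dots,N-1$. The first $k$ times of a block are its *reference times*. The last three times of block $i$ are denoted $t_i-1,t_i,t_i+1$. We only compare times in blocks whose numbers differ by $0$, $1$ or $b$. All gaps therefore lie in
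$$\Lambda_{h,b}=\{1,\dots,2h-1\}\cup\{(b-1)h+1,\dots,(b+1)h-1\},$$
which has fewer than $4h$ elements.

**Frames.** A *frame* is an ordered pair $(r,s)$ of reference times in one block with $A_{rs}=0$. Two frames $(r,s)$ and $(r',s')$ in one epoch are *linked* if their block numbers differ by $0$, $1$ or $b$, and $A_{rr'}=A_{ss'}=1$. Here $A_{rr}=1$. For linked frames,
$$\operatorname{sign}(U_s-U_r)=\operatorname{sign}(U_{s'}-U_{r'}),\tag{2}$$
because the two differences exceed $e$ in absolute value and are within $2e$ of each other.

The *root* is the pair formed by the first two times of the epoch. Block $i$ is *served* if the root is a frame and is joined to a frame in block $i$ by a chain of links within blocks $0,\dots,i$.

**Statistic.** If block $i$ is served, take the lexicographically first such frame $(r,s)$ and put
$$f_i=A_{t_i,s}A_{t_i+1,r}-A_{t_i,r}A_{t_i+1,s}.$$
Otherwise put $f_i=0$. Define $g_i$ by applying the whole procedure to $V$, with $t_i-1$ in place of $t_i+1$. For each epoch let
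$$D=\sum_{0\le i<j<N}\zeta_i\zeta_j,\qquad \zeta_i=f_ig_i .$$
We reject $\mathcal H_0$ if the sum of $D$ over the epochs exceeds $N\sqrt{R/\alpha}$.

**Theorem 4.1.** *For every choice of $k,b,N$, this test rejects with probability at most $\alpha$ under $\mathcal H_0$. In Case 1 the following hold.*

*(i) Let $e>0$ and $0<\kappa<\kappa_-(e)$. There are constants $d_0=d_0(e,\kappa)$ and $C=C(e,\kappa,\alpha)$ such that, for all $n,L\ge C$, some choice of $k,b,N$ uses at most $d_0$ gaps, none larger than $L$, and has power at least $1-\alpha$ whenever*
$$|\rho|\ge C\max\big\{n^{-1/2},\ (n\exp\{\kappa L\})^{-1/4}\big\}.$$

*(ii) Let $0<e\le1$. There is $C=C(e,\alpha)$ such that, for all $n\ge C$, some choice of $k,b,N$ uses at most $800/e$ gaps, none larger than $C\log n$, and has power at least $1-\alpha$ whenever $|\rho|\ge Cn^{-1/2}$.*

## 5 Illustration

The two theorems answer two questions about the choice of gaps in Case 1. The first is how large the gaps must be.

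**Corollary 5.1.** *Fix $e,\lambda>0$ and let $\Lambda_n=\{1,\dots,\lfloor\lambda\log n\rfloor\}$. Every limit point of $-\log r_n(\Lambda_n,e)/\log n$ lies in*
$$\left[\frac{1+\min\{\lambda\kappa_-(e),1\}}4,\ \frac{1+\min\{\lambda\kappa_+(e),1\}}4\right].$$
*Both endpoints tend to $(1+\min\{\lambda,1\})/4$ as $e\to0$. The rate $n^{-1/2}$ is impossible if $\lambda<1/\kappa_+(e)$. It is attained with a bounded number of these gaps if $\lambda>1/\kappa_-(e)$.*

This follows from Theorem 3.1(i) with $\chi\le\chi_2$, Theorem 4.1(i) with $\kappa$ close to $\kappa_-(e)$, and (1). For small radii, the critical largest gap is therefore $\log n$, with leading constant tending to one. At $e=1$ we have $\kappa_-\approx0.62$ and $\kappa_+\approx3.25$, so the constant lies between $0.30$ and $1.63$.

The second question is how many gaps are needed.

**Corollary 5.2.** *Fix $0<e\le1$. There is $c>0$ such that $r_n(\Lambda,e)\ge cn^{-1/4}$ for every $n$ and every $\Lambda$ with at most $\max\{1,0.3/e\}$ elements. There are sets $\Lambda_n$ with at most $800/e$ elements for which $r_n(\Lambda_n,e)=O(n^{-1/2})$.*

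Indeed $p\le1.6e$, so $d\le0.3/e$ gives $(2d-1)p\le0.96$. Theorems 3.1(i) and 4.1(ii) then apply.

## 6 Concluding Remarks

In the Gaussian design, the revised HJ test is rate-optimal among all tests that use a fixed set of gaps and bounded radii. Its loss relative to the full data comes from the comparisons, and no change of statistic can repair it. Two runs of gaps of bounded length, one starting at $1$ and the other near a multiple of $\log n$, restore the full rate.

These results have limitations. The lower bound uses the symmetry of the law of $X$. It limits worst-case power over any class containing Case 1 or Case 2, but particular asymmetric alternatives may be easier. The constant in Corollary 5.1 is identified only as $e\to0$. We do not treat radii chosen from the sample standard deviation. Finally, the new test requires an i.i.d. target under the null and has large constants. It is meant to establish attainability, and we have not simulated it.

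## Appendix

### A1: Auxiliary results

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Mehler's formula. The latter states that, in Case 1, for square integrable $F$ and $G$,
$$E_\rho[F(U)G(V)]=\sum_{\mathbf j}\rho^{|\mathbf j|}\hat F(\mathbf j)\hat G(\mathbf j),\tag{A.1}$$
where the coefficients are taken in the orthonormal Hermite basis.

Put $a_t=|U_t|$. Form a graph on $\{1,\dots,n\}$ by joining $s$ and $t$ when $|s-t|\in\Lambda$ and $|a_s-a_t|\le e$. Write $s\leftrightarrow t$ if $s$ and $t$ lie in one component, including the case $s=t$. Let $\mathcal O$ consist of $a$, $V$, and the signs of $U_sU_t$ for $s\leftrightarrow t$.

Every test in Theorem 3.1 depends on the data only through $\mathcal O$. To see this, let $|s-t|\in\Lambda$. If $s$ and $t$ are joined, then $\mathcal O$ determines $|U_s-U_t|$. If they are not, then $|U_s-U_t|>e$.

**Lemma A1.** *Suppose that, given $a$, the signs of the $U_t$ are independent and fair. Let $V_t=\beta U_t+\xi_t$, with $\xi$ standard normal and independent of $U$. The total variation distance between the laws of $\mathcal O$ at $\beta$ and at $0$ is at most $\beta^2\sqrt\Gamma/2$, where*
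$$\Gamma=\sum_{s,t}E\big[a_s^2a_t^21\{s\leftrightarrow t\}\big].$$

*Proof.* Condition on the part of $\mathcal O$ other than $V$, whose law does not depend on $\beta$. On each component $K$, the vector $U$ equals $\pm x_K$ for a known vector $x_K$. These signs are fair and independent across components. The likelihood ratio of $V$ is the product over $K$ of
$$\exp\{-\beta^2\|x_K\|_2^2/2\}\cosh(\beta\langle x_K,V_K\rangle).$$
At $\beta=0$ these factors are independent, with second moments
$$\cosh(\beta^2\|x_K\|_2^2)\le\exp\{\beta^4\|x_K\|_2^4/2\}.$$
By Jensen's inequality, the conditional divergence is at most the logarithm of the second moment of the likelihood ratio. Averaging gives $\mathrm{KL}\le\frac12\beta^4E\sum_K\|x_K\|_2^4=\frac12\beta^4\Gamma$. Now apply Pinsker's inequality. $\square$

Split $ML$ consecutive times into consecutive windows $W_1,\dots,W_M$ of length $L$. Call this stretch a *cut* if $a_t\notin[u_{j-1},u_j+e]$ for all $j$ and all $t\in W_j$.

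**Lemma A2.** *If a cut lies strictly between $s$ and $t$, then $s\not\leftrightarrow t$.*

*Proof.* Call a time $r$ *early* if it precedes $W_1$, or if $r\in W_j$ and $a_r>u_j+e$. Call all other times *late*. A late $r\in W_j$ has $a_r<u_{j-1}$. Thus all of $W_1$ is early, and all of $W_M$ is late.

An early $r$ and a late $r'$ with $|r-r'|\le L$ must therefore lie in windows $W_i$ and $W_j$ with $|i-j|\le1$. Then
$$a_r>u_i+e\ge u_{j-1}+e>a_{r'}+e .$$
So no edge joins an early time to a late time. $\square$

**Lemma A3.** *Let $Q$ be a rectangle in $\mathbb Z^2$ with $b\ge2$ columns, at least $b$ rows, and at most $N$ sites. Each site is randomly good or bad. Suppose that any given set of $j$ sites is entirely bad with probability at most $\pi^{j/2}$, and with probability at most $\pi^b$ if it meets every column. Suppose also that $\theta:=4096\pi\le10^{-6}$ and $N\le\theta^{-b}/32$. Then any two given sites are joined by a nearest-neighbour path of good sites with probability at least $7/8$.*

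*Proof.* Suppose that $v$ and $w$ are good but not joined. Take a minimal set $S$ of bad sites separating them.

We first show, following Timár (2013), that $S$ is $*$-connected, that is, connected when diagonal steps are allowed. Otherwise, split $S$ into nonempty sets $S_1,S_2$ such that no unit square meets both. By minimality there is a path $P_i$ from $v$ to $w$ avoiding $S_i$, for $i=1,2$. As an edge set modulo 2, $P_1+P_2$ is a sum of unit squares. Add to $P_1$ those of the squares that meet $S_2$. The result avoids $S_1$. It also equals $P_2$ plus the remaining squares, so it avoids $S_2$. Its only vertices of odd degree are $v$ and $w$, so it contains a path between them. This is a contradiction.

Let $j=|S|$, and suppose that $S$ misses a column. Its bounding box then misses that column and has at most $j$ rows and $j$ columns. If the box also misses a row, its complement in $Q$ is connected, so the box contains $v$ or $w$. If it misses no row, both sides of $Q$ have at most $j$ sites. In either case, $S$ has a site within $\ell^\infty$-distance $j$ of $v$ or $w$.

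At most $64^j$ $*$-connected sets of size $j$ contain a given site, as one sees by walking around a spanning tree. The probability that $v$ and $w$ are not joined is thus at most
$$2\pi+\sum_{j\ge1}2(2j+1)^2\theta^{j/2}+N\Big(\sum_{j\le2b}64^j\pi^b+\sum_{j>2b}\theta^{j/2}\Big)\le\frac1{32}+3N\theta^b\le\frac18.\qquad\square$$

### A2: Proof of Proposition 2.1

Let $W=(U_{t+l}-U_t)/\sqrt2$, $J(w)=1\{|w|\le e/\sqrt2\}$ and $q=EJ(Z)$. Let $\mathcal E$ be the event $|U_{t+l-1}-U_{t-1}|\le e$. Since $J$ is even, (A.1) gives
$$\psi(W):=P(|V_{t+l}-V_t|\le e\mid U)=q+c_2\rho^2(W^2-1)+O_{L^2}(\rho^4),$$
where $c_2=\frac12E[(Z^2-1)J(Z)]<0$. Hence
$$\frac{C_1}{C_2}-\frac{C_3}{C_4}=\frac{\operatorname{Cov}(J(W),\psi(W)\mid\mathcal E)}{E[\psi(W)\mid\mathcal E]}=\frac{c_2}{q}\operatorname{Cov}(J(W),W^2\mid\mathcal E)\,\rho^2+O(\rho^4).$$
Given $\mathcal E$, the variable $W$ has full support, and $J(W)$ is a nonconstant decreasing function of $W^2$. The last covariance is therefore negative, and the coefficient of $\rho^2$ is positive.

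Each $\hat C_j$ averages bounded $(l+1)$-dependent variables, so $\hat C_j-C_j=O_P(n^{-1/2})$ uniformly in $\rho$. The denominators $C_2$ and $C_4$ stay away from zero, and the result follows. $\square$

### A3: Proof of Theorem 3.1

**(i)** Fix $s$. We bound $\Gamma_s=\sum_{t\ne s}E[a_s^2a_t^21\{s\leftrightarrow t\}]$ in two ways.

First, at most $2d(2d-1)^{j-1}$ self-avoiding paths from $s$ consist of $j$ steps in $\pm\Lambda$. The density of $|Z|$ is decreasing, so $P(\big||Z|-u\big|\le e)\le p$ for every $u$. For a given path ending at $t$, drop the condition on its last edge and integrate backwards along the path. This gives
$$E[a_s^2a_t^21\{\text{all edges of the path are present}\}]\le p^{j-1}.$$
Summing over paths gives $\Gamma_s\le2\chi_1$.

Second, there are $\lfloor(|t-s|-1)/(ML)\rfloor$ disjoint stretches strictly between $s$ and $t$. Each is a cut with probability $\exp\{-\kappa_+L\}$, independently of the others and of $(a_s,a_t)$. By Lemma A2,
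$$\Gamma_s\le2ML\sum_{j\ge0}\big(1-\exp\{-\kappa_+L\}\big)^j=2\chi_2 .$$
Since $Ea_s^4=3$ and $\chi\ge1$, we obtain $\Gamma\le5n\chi$.

Let $P'$ be the law under which $V_t=\sqrt{1-\rho^2}\,\xi_t$. Apply Lemma A1 to $V/\sqrt{1-\rho^2}$, with $\beta^2=\rho^2/(1-\rho^2)\le4\rho^2/3$. The laws of $\mathcal O$ under $P_\rho$ and $P'$ are then within $\frac23\rho^2\sqrt{5n\chi}$ in total variation. For the full data,
$$\mathrm{KL}(P'\|P_0)=\tfrac n2\{-\rho^2-\log(1-\rho^2)\}\le n\rho^4/3 .$$
Therefore
$$|E_\rho\phi-E_0\phi|\le\tfrac23\rho^2\sqrt{5n\chi}+\rho^2\sqrt{n/6}\le2\rho^2\sqrt{n\chi}.$$
The bound $|\rho|\sqrt n$ follows from $\mathrm{KL}(P_\rho\|P_0)=-\frac n2\log(1-\rho^2)\le n\rho^2$.

If $r\le1/2$ satisfies Definition 2.2, both bounds must be at least $1-2\alpha$ at $\rho=r$. This gives the stated inequality for $r$. For $r>1/2$ that inequality is trivial.

**(ii)** The sequence $a$ is a function of $\{|\varepsilon_t|\}$, and $U_t$ has the sign of $\varepsilon_t$. So Lemma A1 applies with $\beta=\rho$. Since $0.4^3EZ^6=0.96<1$, Minkowski's inequality applied to the iterated recursion for $U_t^2$ gives $EU_t^6<\infty$. By Hölder's inequality,
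$$E[a_s^2a_t^21\{s\leftrightarrow t\}]\le(EU_1^6)^{2/3}P(s\leftrightarrow t)^{1/3}.$$
It suffices to show that $P(s\leftrightarrow t)$ decays geometrically in $|s-t|$.

The Markov chain $a$ has a positive continuous transition density. Hence, from any state $x\le3$, the next $ML$ times form a cut with probability at least some $\pi_0>0$. Also $E[a_{t+ML}^2\mid a_t=x]\le2+0.4x^2$. Put $B=4/\pi_0\ge4$ and $G(x)=B+x^2$. Then
$$E\big[G(a_{t+ML})1\{\text{no cut}\}\mid a_t=x\big]\le B-4\cdot1\{x\le3\}+2+0.4x^2\le B-1+\tfrac34x^2\le(1-1/B)G(x).$$
By iteration, the probability that none of $j$ consecutive stretches is a cut is at most $(1-1/B)^jEG(a_1)/B$. Lemma A2 gives $\Gamma=O(n)$, as required. $\square$

### A4: Proof of Theorem 4.1

**Step 1: Level.** Since $V_t=Y_{t-1}$, the variable $g_i$ is $\mathcal F_{t_i-1}$-measurable. So are the choice of frame for $f_i$ and all earlier $\zeta$'s. Under $\mathcal H_0$, the pair $(X_{t_i},X_{t_i+1})$ is exchangeable and independent of $\mathcal F_{t_i-1}$. Exchanging its entries changes the sign of $f_i$. Hence the $\zeta$'s are martingale differences bounded by one.

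The terms $\zeta_j\sum_{i<j}\zeta_i$, over all blocks of all epochs, are therefore orthogonal. Each has second moment at most $N$, so their sum has second moment at most $RN^2$. Chebyshev's inequality gives the level.

From now on we work in Case 1. Replacing $V$ by $-V$ changes no comparison, so we may assume $\rho>0$. Let $\gamma$ be the standard normal law.

**Step 2: Cells.** The analysis uses one of two families of disjoint intervals $J_1<\dots<J_\nu$, called *cells*.

- For part (i), the cells have a common length $\delta\le e/2$, are closed on the left, and partition $[-K_1,K_1)$, where $K_1\ge e$. Choose $\delta$ small and $K_1$ large, so that
$$\kappa_0:=P(|Z|\le K_1)-P(|Z|\le e/2+\delta)>\kappa .$$
Put $q=\min_j\gamma(J_j)$ and $H=\lceil2/q\rceil$.
- For part (ii), take $J_1=[-3e/2,-e/2)$ and $J_2=[e/2,3e/2)$. Put $q=\gamma(J_2)$ and $H=1$.

Two cells are *separated* if every point of one is more than $e$ from every point of the other. In both families $J_1$ and $J_\nu$ are separated. A block *visits* a cell if one of its reference values of $U$ lies there, and it is *full* if it visits all cells. A frame $(r,s)$ is *regular* if $U_r<U_s$ and these values lie in separated cells.

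All regular frames of a full block are joined by links within that block. For the second family, any two are linked directly. For the first, values in the same or adjacent cells are within $e$. We can thus move $s$ up one cell at a time to $J_\nu$, and then move $r$ down to $J_1$. Any two frames reached in this way are linked.

**Step 3: Good sites.** Place block $yb+x$, where $0\le x<b$, in column $x$ at level $y$. The *site* $(x,z)$ consists of the blocks of column $x$ at levels $zH,\dots,zH+H-1$. Call it *good* if

- (G1) more than half of its blocks are full, and
- (G2) some pair of separated cells is visited by all $2H$ blocks of the sites $(x,z)$ and $(x,z+1)$.

For this definition we continue the i.i.d. sequence beyond the epoch.

For the second family, a site is bad with probability at most $\pi=4\exp\{-qk\}$.

For the first family, a block fails to be full with probability at most $\nu\exp\{-qk\}$. So (G1) fails with probability at most $2^H\nu^{H/2}\exp\{-k\}$. If (G2) fails, the cells visited by all $2H$ blocks lie in an interval of length $e+2\delta$. The remaining cells then have total mass at least $\kappa_0$. Assign to each of them a block that misses it. There are at most $(2H+1)^\nu$ such assignments. If the blocks are assigned total masses $w_1,\dots,w_{2H}$, they miss their assigned cells with probability
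$$\prod_j(1-w_j)^k\le\exp\{-\kappa_0k\}.$$
Since $\kappa_0<1$, a site is bad with probability at most $\pi=C_0\exp\{-\kappa_0k\}$, where $C_0$ does not depend on $k$.

Different columns are independent, and so are all sites in rows of one parity. The probability assumptions of Lemma A3 therefore hold. Put $\theta=4096\pi$, and suppose that
$$k\ge\nu,\qquad\theta\le10^{-6},\qquad b\ge2,\qquad 2Hb^2\le N\le\theta^{-b}/32.\tag{A.2}$$

**Step 4: Served blocks.** The *core* of a good site is the set of regular frames in its full blocks. By (G2), there is a chain of linked regular frames running through the $2H$ blocks in order. With Step 2, this has three consequences.

- The core is connected by links within its site.
- The cores of vertically adjacent good sites are connected, because the chain of the lower site passes through a full block of the upper site.
- The cores of horizontally adjacent good sites are connected, because by (G1) they have full blocks at a common level.

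Let $\Omega_0$ be the event that block $0$ is full and its first two values lie in $J_1$ and $J_\nu$, respectively. Its probability $p_0$ is positive and does not depend on $b$ or $N$. On $\Omega_0$, the root lies in the core of $(0,0)$ whenever that site is good. Goodness is increasing in the sets of visited cells, and the other blocks are independent of $\Omega_0$. Conditioning on $\Omega_0$ therefore cannot lower the probability of a good path.

Let $Hb^2\le i<N$, and let block $i$ lie in site $(x,z+1)$. Then $z+1\ge b$. Apply Lemma A3 to the sites $(0,0)$ and $(x,z)$ in the rectangle with rows $0,\dots,z$. On $\Omega_0$, a good path joins the root to the core of $(x,z)$. The chain of $(x,z)$ then continues to block $i$, and no block after $i$ is used. Hence
$$P(\text{block }i\text{ is served}\mid\Omega_0)\ge7/8,\qquad Hb^2\le i<N.\tag{A.3}$$

**Step 5: The mean of $D$.** Write $I_r=[U_r-e,U_r+e]$. For a served block with chosen frame $(r,s)$, integrating $f_i$ over $U_{t_i+1}$ gives
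$$\Psi_i(U)=1\{U_{t_i}\in I_s\}\gamma(I_r)-1\{U_{t_i}\in I_r\}\gamma(I_s).$$
For other blocks put $\Psi_i(U)=0$. Integrating $g_i$ over $V_{t_i-1}$ gives $\Psi_i(V)$, with the same function $\Psi_i$.

Let $\mu_i$ be the conditional mean of $\Psi_i(U)U_{t_i}$ given the reference values of $U$. For a served block,
$$\mu_i=\gamma(I_r)\gamma(I_s)\{\tau(U_s)-\tau(U_r)\},\qquad\tau(u)=E[Z\mid|Z-u|\le e].$$
The function $\tau$ is continuous and strictly increasing. By (2), all nonzero $\mu_i$ in an epoch have the same sign.

Choose $K_2>e$ so that $k$ independent standard normal variables all lie in $[-K_2,K_2]$ with probability at least $7/8$. By compactness, there is $\mu_*>0$ such that $|\mu_i|\ge\mu_*$ for every served block whose reference values lie in that interval. For $i$ in the range of (A.3), it follows that $P(|\mu_i|\ge\mu_*\mid\Omega_0)\ge3/4$. For two such indices, therefore,
$$E\mu_i\mu_j\ge p_0\mu_*^2/2 .$$

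Now let $i\ne j$ be arbitrary. The variables $U_{t_i+1},U_{t_j+1},V_{t_i-1},V_{t_j-1}$ are independent of one another and of all other variables in $\zeta_i\zeta_j$. Integrate them out and apply (A.1) with $F=G=\Psi_i\Psi_j$. All terms are nonnegative. Keeping only the term of the Hermite polynomial $U_{t_i}U_{t_j}$ gives
$$E_\rho\zeta_i\zeta_j\ge\rho^2\big(E[\Psi_i(U)\Psi_j(U)U_{t_i}U_{t_j}]\big)^2=\rho^2(E\mu_i\mu_j)^2 .$$
At least $N/2$ indices lie in the range of (A.3), so
$$E_\rho D\ge c_1N^2\rho^2,\qquad c_1=p_0^2\mu_*^4/64.\tag{A.4}$$

**Step 6: Power.** Given the reference values of both series, the $\zeta_i$ are independent and bounded by one. The variables $\Psi_i(U)$ and $\Psi_i(V)$ are conditionally centred and bounded by one. By (A.1), the conditional mean of $\zeta_i$ is thus at most $\rho$ in absolute value. It follows that
$$E_\rho\Big(\sum_i\zeta_i\Big)^4=O(N^2+N^4\rho^4)$$
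with an absolute constant. The same bound holds for $E_\rho D^2$, since $2D=(\sum\zeta_i)^2-\sum\zeta_i^2$.

The epochs are independent. If $RN^2\rho^4\ge4/(c_1^2\alpha)$, then by (A.4) the mean of the statistic is at least twice the critical value. Chebyshev's inequality then bounds the probability of not rejecting by
$$O(c_1^{-2})\Big(\frac1{RN^2\rho^4}+\frac1R\Big).$$
So there is an integer $R_0$, depending only on $e$, the cells, $k$ and $\alpha$, such that the power is at least $1-\alpha$ whenever (A.2) holds and
$$R\ge R_0,\qquad RN^2\rho^4\ge R_0.\tag{A.5}$$

**Step 7: Choice of parameters.** For (i), since $\kappa_0>\kappa$, we can fix $k\ge\nu$ with $\theta\le\min\{10^{-6},\exp(-\kappa h)\}$. Put $d_0=4h$ and
$$b=\min\Big\{\Big\lfloor\frac Lh\Big\rfloor-1,\ \Big\lceil\frac{\log n}{\kappa h}\Big\rceil\Big\},\qquad N=\Big\lfloor\min\Big\{\frac{\exp(\kappa hb)}{32},\ \frac n{hR_0}\Big\}\Big\rfloor .$$
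When $n$ and $L$ exceed a constant, $b$ is large and $b=O(\log n)$, so (A.2) holds. All gaps are below $(b+1)h\le L$. Moreover $R\ge R_0$, and
$$RN^2\ge\frac{nN}{2h}\ge c'\,n\min\{\exp(\kappa L),n\}$$
for some $c'=c'(e,\kappa,\alpha)>0$. Thus (A.5) holds in the stated range of $\rho$.

For (ii), the normal density exceeds $1/8$ on $[0,3/2]$, so $q\ge e/8$. Take $k=\lceil24/q\rceil$. Then $\theta\le16384\exp\{-24\}<10^{-6}$, and the number of gaps is less than
$$4h\le768/e+16\le800/e .$$
Take $b=\lceil\log n\rceil$ and $N=\lfloor n/(hR_0)\rfloor$. For large $n$, (A.2) holds, $R\ge R_0$, and $RN^2$ is at least a constant times $n^2$. Thus (A.5) holds when $\rho\ge Cn^{-1/2}$. $\square$
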